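\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\congest}{\textnormal{\textsc{Congest}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Nearly Logarithmic Awake Lower Bounds for Approximating Minimum Dominating Set with Short Broadcasts and Polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the awake complexity of approximating \textit{Minimum Dominating Set (MDS)} in the sleeping model.
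Ji, Pai, and Pemmaraju (2026) presented an $O(\log\Delta)$-approximation with $O(\log\Delta)$ awake rounds, in which every message is one bit broadcast to all neighbors.
They asked for lower bounds, and whether polynomially many rounds allow a smaller awake complexity.
We show that broadcast algorithms have little left to gain.
Any polylogarithmic approximation that uses broadcasts of $\polylog n$ bits and at most $2^{\polylog n}$ rounds has awake complexity $\Omega(\log n/\log\log n)$.
If it uses at most $n^{1-\eps}$ rounds, for a constant $\eps>0$, the same bound holds for the \textit{average} node.
Both bounds remain true when each broadcast reaches the whole network, so they also give an $\Omega(\log n/\log\log n)$ round lower bound in the broadcast congested clique.
With the same limits on messages and with $2^{\polylog n}$ rounds, the awake complexity of $\rho$-approximation is $\Theta(\log n/\log\rho)$ for all $\log^9 n\le\rho\le n$.
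The main tool is a multiparty set-disjointness bound that survives a short public hint about every item.
The question remains open for algorithms that send different messages to different neighbors.
\end{abstract}

\noindent\textbf{CCS Concepts:} Theory of computation~Distributed algorithms; Theory of computation~Communication complexity

\noindent\textbf{Keywords:} minimum dominating set, awake complexity, lower bounds, broadcast congested clique

\section{Introduction}

In the \emph{Minimum Dominating Set (MDS)} problem we look for a smallest set $D$ of vertices that meets the closed neighborhood $N^+(v)$ of every vertex $v$.
We write $\opt$ for its size, $n$ for the number of vertices, and $\Delta$ for the largest size of a closed neighborhood.
In the \congest{} model, $O(\log^2\Delta)$ rounds suffice for an $O(\log\Delta)$-approximation in expectation~\cite{KMW06,GMRV}.
Kuhn, Moscibroda, and Wattenhofer~\cite{KMW16} showed that a polylogarithmic approximation takes $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ rounds, even with unbounded messages.

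The \emph{sleeping} model of Chatterjee, Gmyr, and Pandurangan~\cite{CGP} measures energy by charging a node only for the rounds in which it is awake.
Round lower bounds need not carry over to this measure.
The bound of~\cite{KMW16} also applies to maximal independent set (MIS), yet MIS can be solved with $O(\log\log n)$ awake rounds per node~\cite{DMP}.
Averaged over the nodes, $O(1)$ awake rounds suffice for MIS, approximate matching, and approximate vertex cover~\cite{CGP,GP}.

The savings found for MDS are smaller.
Ghaffari and Yeoh~\cite{GY} obtained an $\widetilde O(\log^2 n)$-approximation with $O(\log n\log\log n)$ awake rounds.
Ji, Pai, and Pemmaraju~\cite{JPP} presented an expected $O(\log\Delta)$-approximation with $O(\log\Delta)$ awake rounds.
For $1<\alpha\le\min\{\Delta,\log n\}$ they also gave a tradeoff, with ratio $O(\alpha\log_\alpha\Delta)$ and awake complexity $O(\log_\alpha\Delta)$ up to $\operatorname{poly}(\log\log n)$ factors.
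All messages in their algorithms are single bits, broadcast to every neighbor.
They left lower bounds open, and asked whether polynomially many rounds can reduce the awake complexity.
They also showed that one natural wake schedule fails to save energy even for the average node.

\begin{mdframed}
\textbf{Core Question:} Given polynomially many rounds, how far below $\log\Delta$ can a broadcast algorithm push the awake complexity of approximating MDS?
\end{mdframed}

We show that, with messages of polylogarithmic length and a polylogarithmic ratio, it can gain a factor of at most $O(\log\log n)$.

\subsection{The sleeping model with broadcast}

Computation proceeds in synchronous rounds, and all nodes are awake in round~1.
In an algorithm with \emph{$b$-bit broadcasts}, an awake node first sends at most one message of at most $b$ bits, and then receives the messages of that round.
After that it either chooses its next awake round or halts and declares whether it belongs to $D$.
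Until its next awake round it neither sends nor receives.

With \emph{local} broadcast, a message reaches the awake neighbors of its sender.
For $b=O(\log n)$ this is the sleeping broadcast \congest{} model, which contains the algorithms of~\cite{JPP}.
With \emph{global} broadcast, a message reaches all awake nodes of the network, together with the identifier of its sender.
Global broadcast without sleeping is the \emph{broadcast congested clique}.
Our lower bounds allow shared randomness and unbounded local computation.
They also allow nodes to have identifiers in $[n]$ and to know $n$, $\Delta$, and their neighbors' identifiers.

The \emph{awake complexity} is the largest number of awake rounds of any node in any execution.
The \emph{node-averaged} awake complexity is the expected total number of awake rounds divided by $n$, maximized over input graphs.
Logarithms are base~2 unless written $\ln$, and $n$ is sufficiently large throughout.

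\subsection{Our results}

Our main result is the following lower bound.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$, and let $\rho,b,T\ge1$.
Consider an algorithm with $b$-bit broadcasts, local or global.
Suppose that on every $n$-node graph it stops within $T$ rounds, keeps each node awake for at most $n^{1-\eps}$ rounds, and outputs a $\rho$-approximate dominating set with probability at least $2/3$.
Then its node-averaged awake complexity is
\[
\Omega\left(\frac{\eps\log n}{\log(\rho+b+\log T+\log n)}\right).
\]
\end{theorem}

The hard graphs have diameter at most $4$ and $\Delta=\Theta(n)$.
The cap of $n^{1-\eps}$ awake rounds matters only for the average, since an algorithm that exceeds it already has large awake complexity.
By Markov's inequality, the theorem also covers algorithms that are $\rho$-approximate in expectation, meaning that they always output a dominating set and its expected size is at most $\rho\cdot\opt$.

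\begin{corollary}\label{cor:polylog}
Let $\rho$, $b$, and $\log T$ be at most $\polylog n$, and consider $T$-round algorithms with $b$-bit broadcasts.
\begin{enumerate}
\item[(a)] Finding a $\rho$-approximation with probability $2/3$ requires awake complexity $\Omega(\log n/\log\log n)$.
If $T\le n^{1-\eps}$ for a constant $\eps>0$, the same bound holds for node-averaged awake complexity.
\item[(b)] In the broadcast congested clique, this task requires $\Omega(\log n/\log\log n)$ rounds.
\item[(c)] Let $2\le\Delta\le n$. A local broadcast algorithm that is $\rho$-approximate in expectation on $n$-node graphs with closed neighborhoods of size at most $\Delta$ has awake complexity $\Omega(\log\Delta/\log\log n)$.
\end{enumerate}
\end{corollary}

By part (c), no algorithm in this class improves the $O(\log\Delta)$ bound of~\cite{JPP} by more than an $O(\log\log n)$ factor, for any $\Delta$.
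Nor can it improve the awake bound in their tradeoff by more than a $\operatorname{poly}(\log\log n)$ factor.
Part (a) contrasts with the constant node-averaged complexity of MIS, matching, and vertex cover.

Our second result shows that Theorem~\ref{thm:main} has the right dependence on $\rho$, up to a constant factor.
The algorithm is a simplified variant of those in~\cite{JPP}.

\begin{theorem}\label{thm:upper}
For every integer $\alpha$ with $\log n\le\alpha\le n$, there is an algorithm with $1$-bit local broadcasts, $O(\log_\alpha^2 n)$ rounds, and awake complexity $O(\log_\alpha n)$ that always outputs a dominating set.
With probability at least $1-1/n$, the set has size $O(\alpha^8)\cdot\opt$.
\end{theorem}

Take $\alpha=\lceil\rho^{1/9}\rceil$.
Together, the two theorems show that the optimal awake complexity of $\rho$-approximation by broadcast is $\Theta(\log n/\log\rho)$ whenever $\log^9n\le\rho\le n$, $1\le b\le\rho$, and $\log^2n\le T\le2^\rho$.

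Our lower bounds use the restriction to broadcast in an essential way.
They do not settle the questions of~\cite{JPP} in the unicast \congest{} model, where a node may send a different message to each neighbor.

\subsection{Challenges and ideas}

\textbf{The instance.}
We encode a set cover instance with about $n$ sets and far fewer elements.
The elements form blocks, and each block is a tree with a hidden path from the root to a leaf.
The sets are random, except that $L$ of them, $J_1,\dots,J_L$, receive extra elements: $J_j$ covers the subtrees that leave the hidden paths at step $j$.
A good solution must contain $J_L$.
The set $J_j$ can recognize itself once $j-1$ steps of the paths are known, but it looks like any other set when only $j-2$ steps are known.

\medskip\noindent
\textbf{Challenge 1: Few awake rounds do not keep information local.}
A message can cross a long path on which each node wakes only twice, so an argument based on bounded-radius views, as in~\cite{KMW16}, does not apply directly.
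We make no use of distance. We write all messages and wake times on a public blackboard and limit only the number of bits.

\medskip\noindent
\textbf{Challenge 2: One wake-up per node could find many planted sets.}
If $J_1,\dots,J_L$ happened to wake in this order, each could announce itself in turn.
We cut the execution into phases, each involving a quarter of the sets.
The schedule cannot favor a set that has not been recognized, so $J_j$ usually misses the phase in which $J_{j-1}$ is found.
This forces $\Omega(L)$ phases, each of which costs $\Omega(n)$ awake rounds.

\medskip\noindent
\textbf{Challenge 3: The elements might find a set while it sleeps.}
Every edge is known to both endpoints, so the elements jointly know the entire instance.
If the sets were silent, finding $J_j$ would be a set-disjointness problem, too expensive for so few broadcasters.
But each set has already broadcast something, for example a hash of its neighborhood.
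These hints are much longer in total than everything the elements send, and they destroy the independence on which disjointness bounds rely.
Our main technical step handles arbitrary hints.
We resample a set's input one block at a time, always keeping it consistent with the hint.
Lemma~\ref{lem:columns} shows that the elements hardly notice this change, and Lemma~\ref{lem:rows} shows that it erases the planting.

\medskip\noindent
\textbf{Challenge 4: Errors must not compound.}
To fit $L=\Theta(\log n/\log\log n)$ levels into the graph, the trees must have polylogarithmic branching.
Our error per level is then only inverse polylogarithmic, so we cannot afford even to double the accumulated error at each level.
The induction in Lemma~\ref{lem:hybrid} passes it on with coefficient one.

\subsection{Other related work}

Awake lower bounds of $\Omega(\log n)$ are known for global problems such as minimum spanning tree~\cite{AMP}.
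Dufoulon, Pandurangan, and Robinson~\cite{DPR} recently proved polynomial bounds for several problems, including \emph{exact} MDS.
Their bounds hold in unicast \congest{}, for any number of rounds, and also on average.
They count the information that must cross a sparse cut.
In our instance a good solution has a polylogarithmic description, and the cost comes from having to discover it in sequence.

In the broadcast congested clique, the sharing of edges makes powerful sketching algorithms possible~\cite{AGM} and makes lower bounds difficult.
Assadi, Kol, and Zhang~\cite{AKZ}, building on~\cite{AKO}, proved $\Omega(\log\log n)$ round lower bounds for MIS and approximate matching with polylogarithmic bandwidth.
Like them, we use the fact that a small group of vertices can broadcast little in total.
Nearly logarithmic bounds were known when only one side of a bipartite graph holds the input: for matching~\cite{BO}, for maximum coverage~\cite{AK}, and for the number of passes in streaming set cover~\cite{CW}.
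The tree-shaped set system of Chakrabarti and Wirth~\cite{CW} is the closest precedent for our instance.

The obstacle behind Challenge~2 is familiar from pointer chasing in random-order streams~\cite{CCM}.
In Lemma~\ref{lem:columns}, the idea of hiding one random entry per row comes from Bar-Yossef, Jayram, Kumar, and Sivakumar~\cite{BJKS}.
Lemma~\ref{lem:rows} is in the spirit of the uniformity lemmas used in query-to-communication lifting~\cite{GPW}.

\section{The hard instance}\label{sec:instance}

Fix the parameters of Theorem~\ref{thm:main}, and put $z=\lceil\rho+b+\log T+\log n\rceil$ and
\[
m=z^3,\qquad \beta=z^{34},\qquad p=z^{-38},\qquad
L=\left\lfloor\frac{\eps\log n}{2\log\beta}\right\rfloor,\qquad N=n-1-m\beta^{L-1}.
\]
We have not optimized the exponents.
Every node is awake in round~1, so the theorem is trivial when $L<400$.
We assume $L\ge400$ in this section and the next.
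Note that $\beta^L\le n^{\eps/2}$, $N\ge0.9n$, and $L+1\le z$.

\subsection{Construction}

The graph has $N$ \emph{set nodes}, indexed by $[N]$, and a \emph{hub} adjacent to all of them.
It also has an \emph{element node} $(c,u)$ for each \emph{block} $c\in[m]$ and each string $u\in[\beta]^{L-1}$.

A \emph{slot} is a string over $[\beta]$ of length between $1$ and $L$.
A slot $s$ \emph{covers} $u$ if $s$ is not a prefix of $u$, but becomes one when its last symbol is deleted.
(A string counts as a prefix of itself.)
Each $u$ is covered by at most $\beta L$ slots.

Let $\Omega$ be the set of functions from slots to $\{0,1\}$.
An instance is an $N\times m$ matrix $X$ with entries in $\Omega$, and $X_v\in\Omega^m$ denotes its row $v$.
Set node $v$ is adjacent to element $(c,u)$ exactly when $X_{v,c}(s)=1$ for some slot $s$ that covers $u$.
There are no other edges, and $\Delta=N+1$ for every $X$.

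Let $\mu$ be the distribution on $\Omega^m$ in which all bits are independent and equal $1$ with probability $p$.
For $0\le j\le L$, define a distribution $P_j$ on triples $(h,J,X)$ as follows.
\begin{enumerate}
\item Draw strings $h_1,\dots,h_m\in[\beta]^L$ and indices $J_1,\dots,J_L\in[N]$, uniformly and independently.
Write $h_c^{\le i}$ for the prefix of $h_c$ of length $i$.
\item Draw the rows of $X$ independently from $\mu$.
\item For every $i\le j$ and every $c\in[m]$, set $X_{J_i,c}(h_c^{\le i})=1$.
\end{enumerate}
The hard distribution is $P_L$. The others are used in the analysis.

\begin{lemma}[Approximation gap]\label{lem:gap}
Under $P_L$, with probability $1-o(1)$, every $\rho$-approximate dominating set contains $J_L$ and has size at most $z^2$.
\end{lemma}

\begin{proof}
For any element $(c,u)$, the shortest prefix of $h_c$ that is not a prefix of $u$ covers $u$.
Hence $J_1,\dots,J_L$ and the hub dominate the graph, and $\rho\cdot\opt\le\rho(L+1)\le z^2$.

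Call the $m$ elements $(c,h_c^{\le L-1})$ the \emph{targets}.
A planted slot $h_c^{\le i}$ with $i<L$ does not cover the target of block $c$.
So, given $h$ and $J$, a set node $v\ne J_L$ is adjacent to each target independently, with probability at most $p\beta L\le1/m$.
It is adjacent to $z$ or more targets with probability at most $\binom mz m^{-z}\le1/z!$.
Since $z\ge\log n$, we have $N/z!=o(1)$.
Thus, with probability $1-o(1)$, every node other than $J_L$ dominates fewer than $z$ targets.
A dominating set without $J_L$ then has more than $m/z=z^2$ nodes.
\end{proof}

\subsection{From wake schedules to phases}

We reduce to a game with $N$ \emph{row players} and $m$ \emph{column players}, each of whom sees one row or one column of $X$.
They follow a deterministic protocol and write bits on a public board.
The contents of the board determine who writes next and when the protocol stops.
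Let $S=\lfloor L/4\rfloor$. We call a protocol \emph{cheap} if the following hold for every $X$.
\begin{enumerate}
\item At most $z^2N$ bits are written, and at most $N/\beta^3$ of them are written by column players.
\item The execution consists of $S$ phases, possibly empty, whose boundaries are determined by the board.
At the start of phase $t$, the board determines a set $W_t$ of at most $N/4$ rows.
Only these row players and the column players may write during phase $t$.
\item The final board determines an output list of at most $N/20$ rows.
\end{enumerate}
There is no other limit on the interaction within a phase.
We prove the next theorem in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:game}
Under $P_L$, the output of any cheap protocol contains $J_L$ with probability at most $1/3+1/20+O(1/z)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\ge1$ be the node-averaged awake complexity.
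It suffices to show $k>L/400$, so suppose that $k\le L/400$.

\textit{Simulation.}
Row player $v$ simulates set node $v$.
Column player $c$ simulates the elements of block $c$, and column player $1$ also simulates the hub.
Each player knows the neighborhoods of its nodes.
To simulate a round, the awake nodes write their messages (or a symbol for silence) in order of identifier.
Then, in the same order, each writes either its next awake round or its final output.
Thus an awake round gives a node two \emph{turns}, each of at most $z$ bits.
At all times, the board determines when the next turn of each running node will come.

We abort with an empty list if the number of turns would exceed $20kn$.
By Markov's inequality, this has probability at most $1/10$.
Otherwise we output the set nodes in $D$, or an empty list if there are more than $N/20$ of them.
By Lemma~\ref{lem:gap}, and since $z^2\le N/20$, the output contains $J_L$ with probability at least $2/3-1/10-o(1)>1/2$.
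Fix the algorithm's random bits so that this remains true.

\textit{Communication.}
At most $20knz\le z^2N$ bits are written.
The column players write at most
\[
(m\beta^{L-1}+1)\cdot2z\,n^{1-\eps}\le\beta^Ln^{1-\eps}\le n/\beta^L\le N/\beta^3
\]
bits.

\textit{Phases.}
At the start of phase $t$, let $W_t$ consist of the $\lfloor N/4\rfloor$ running set nodes whose next turns come first, or of all running set nodes if there are fewer.
End the phase just before a set node outside $W_t$ gets a turn.
In each phase but the last, $W_t$ has $\lfloor N/4\rfloor\ge0.22n$ members, and each of them gets a turn.
So there are at most $20k/0.22+1\le92k\le L/4$ phases, and we pad with empty ones.

The protocol is therefore cheap, which contradicts Theorem~\ref{thm:game}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polylog}]
For the first claim of (a), either the awake complexity exceeds $\sqrt n$ or Theorem~\ref{thm:main} applies with $\eps=1/2$.
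The second claim of (a) and part (b) follow because no node is awake for more than $T$ rounds.

For (c), we may assume that $\Delta$ exceeds a large constant.
Given a graph $H$ on $\Delta$ nodes, form an $n$-node graph from $K=\lfloor n/\Delta\rfloor$ disjoint copies of $H$ and a clique on the remaining nodes.
Its optimum is at most $2K\cdot\opt(H)$.
The nodes of $H$ use shared randomness to pick a copy and run the algorithm as that copy.
They can do so because no local broadcast passes between copies.
The result is $2\rho$-approximate in expectation, and hence $6\rho$-approximate with probability at least $2/3$.
Either the awake complexity exceeds $\sqrt\Delta$, or Theorem~\ref{thm:main} for $\Delta$-node graphs gives the bound.
\end{proof}

\section{Analysis of cheap protocols}\label{sec:analysis}

We first define the resampling process from Challenge~3.
Let $\lambda$ be a distribution on $\Omega^m$, and draw $x=x^{(0)}$ from $\lambda$.
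For $c=1,\dots,m$, obtain $x^{(c)}$ from $x^{(c-1)}$ by redrawing entry $c$ from $\lambda$, conditioned on the other entries.
Put $y=x^{(m)}$, and call $(x,y)$ the \emph{scan} of $\lambda$.
Every $x^{(c)}$ has law $\lambda$, and
\[
x^{(c)}=(y_1,\dots,y_c,x_{c+1},\dots,x_m).
\]

Let $r_1,\dots,r_m\colon\Omega\to[0,1/p]$, and put $r(x)=\prod_{c=1}^m r_c(x_c)$.
In our application, $r$ is the density of a planted row with respect to $\mu$.
With the convention that $x_0$ is a constant and $r_0=1$, define
\[
\theta(\lambda,r)=\sum_{c=0}^m\E\Bigl|\,\E[r(x)\mid y,x_c]-r_c(x_c)\Bigr|.
\]
Informally, $\theta$ is small if an observer who sees $y$ and a single entry of $x$ cannot detect the planting in the other entries.

\subsection{Column players cannot detect a planted row}

\begin{lemma}[Disjointness with hints]\label{lem:columns}
Let the rows $X_1,\dots,X_N$ be independent, with arbitrary laws $\lambda_1,\dots,\lambda_N$.
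Let $F=F_1\cap\dots\cap F_m$, where the event $F_c$ depends only on column $c$, and let $\Pr[F]=e^{-C}>0$.
Then there are numbers $\xi_v\ge0$ such that
\[
\E[r(X_v)\mid F]\ge1-\theta(\lambda_v,r)-\xi_v\quad\text{for all }v,
\qquad\text{and}\qquad
\frac1N\sum_v\xi_v\le\frac{5m^2}{p}\sqrt{\frac CN}.
\]
\end{lemma}

\begin{proof}
\textit{Most rows are barely affected by $F$.}
For each row $v$, draw an independent uniform index $c_v\in[m]$.
Let $R_v$ consist of $c_v$ and all entries of $X_v$ other than entry $c_v$, and let $R=(R_1,\dots,R_N)$.
Conditioning on $F$ changes the law of $(X,R)$ by KL divergence $C$.

Let $\gamma_v$ be the total variation distance between $\lambda_v$ and the law of $X_v$ given $F$.
Let $\gamma'_v$ be the distance between the law of $X_v$ given $R$ and its law given $R$ and $F$, averaged over $R$ given $F$.
The rows are independent, and they remain so given $R$.
By Lemma~\ref{lem:info}(1)--(3) in the appendix and Jensen's inequality, $\sum_v\gamma_v^2\le C$ and $\sum_v(\gamma'_v)^2\le C$.
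Hence $\xi_v=\gamma_v+4m^2\gamma'_v/p$ has the required average.

\textit{The probability of $F$ changes little along a scan.}
Fix $v$.
From now on $R_{-v}=(R_u)_{u\ne v}$ has its unconditioned law, and $(x,y)$ is an independent scan of $\lambda_v$.
Define the function
\[
f(x)=\Pr[F\mid R_{-v},\,X_v=x]\,/\Pr[F],
\]
which also depends on $R_{-v}$.
Given $R_{-v}$, each other row has one unknown entry, and these entries are independent.
So once row $v$ is fixed, the events $F_c$ are independent, and $f(x)=\prod_cf_c(x_c)$ for some nonnegative functions $f_c$.

The function $f$ is the density of $(R_{-v},X_v)$ given $F$.
Let $\bar f_c$ be the conditional expectation of $f(x)$ given $R_{-v}$ and all entries of $x$ other than $x_c$. Then
\[
\gamma'_v=\frac1{2m}\sum_{c=1}^m\E|f(x)-\bar f_c|.
\]
The rows $x^{(c-1)}$ and $x^{(c)}$ both have law $\lambda_v$ and differ only in entry $c$, so they give the same value of $\bar f_c$.
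By the triangle inequality,
\begin{equation}\label{eq:Z}
Z=\sum_{c=1}^m\bigl|f(x^{(c)})-f(x^{(c-1)})\bigr|\qquad\text{satisfies}\qquad\E Z\le4m\gamma'_v.
\end{equation}

\textit{The change splits into single-entry terms.}
Write $(a)_+=\max\{a,0\}$.
Let $\ell_c=(1-f_c(x_c)/f_c(y_c))_+\in[0,1]$, with $\ell_c=0$ if $f_c(y_c)=0$.
The product form gives
\[
f(x)\ge f(y)\prod_{c=1}^m(1-\ell_c)
\qquad\text{and}\qquad
f(x^{(c)})\,\ell_c=\bigl(f(x^{(c)})-f(x^{(c-1)})\bigr)_+ .
\]
The second relation implies
\begin{equation}\label{eq:loss}
f(y)\,\ell_c\le|f(y)-f(x^{(c)})|+f(x^{(c)})\,\ell_c\le Z.
\end{equation}

Let $\varphi(y)=\E[f(y)\mid y]$, which is the density of $X_v$ given $F$.
Put $\hat f=f(y)/\max\{1,\varphi(y)\}$, and define
\[
g_0=\E[\hat f\mid x,y]=\min\{1,\varphi(y)\},\qquad
g_c=\E[\hat f\ell_c\mid x,y]\quad(1\le c\le m).
\]
These expectations are over $R_{-v}$.
For $0\le c\le m$, the value $g_c$ lies in $[0,1]$ and depends only on $(y,x_c)$.
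We have $\E g_0=1-\gamma_v$.
For $c\ge1$, (\ref{eq:Z}) and (\ref{eq:loss}) give $\E g_c\le4m\gamma'_v$.

\textit{Conclusion.}
Since $f(x)\ge\hat f\prod_c(1-\ell_c)\ge\hat f\,(1-\sum_c\ell_c)$, we get
\[
\E[r(X_v)\mid F]=\E[r(x)f(x)]\ge\E[r(x)g_0]-\sum_{c=1}^m\E[r(x)g_c].
\]
Replacing $r(x)$ by $r_c(x_c)$ in the term with $g_c$ changes it by at most the $c$th summand of $\theta(\lambda_v,r)$.
As $r_c\le1/p$, the right-hand side is at least $1-\gamma_v-4m^2\gamma'_v/p-\theta(\lambda_v,r)$.
\end{proof}

\subsection{A short hint does not reveal the planting}

Next we bound $\theta$ for a row whose messages were chosen without knowledge of the planted slots.

\begin{lemma}[Short hints]\label{lem:rows}
Let $A\subseteq\Omega^m$ have $\mu(A)=e^{-B}>0$, and let $\mu_A$ be $\mu$ conditioned on $A$.
For each $c\in[m]$, let $Q_c$ be a set of $M=\beta^2$ slots.
Draw $s_c\in Q_c$ uniformly and independently, and put $r_c(x_c)=x_c(s_c)/p$. Then
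\[
\E_s\min\{1,\theta(\mu_A,r)\}=O(z^{-3}+Bz^{-6}).
\]
\end{lemma}

\begin{proof}
Put $q=z^{12}$, $\kappa=2\sqrt{q/(pM)}=2z^{-9}$, and $\eta=2m\kappa=4z^{-6}$.
We may assume $B\le q$, since otherwise the bound is trivial.
All norms $\|\cdot\|_q$ are taken under $\mu$.
Let $w_c(x_c)=\E_{s_c}r_c(x_c)$, $w_0=1$, and $w=\prod_cw_c$.

\textit{One block.}
Let $Y=\sum_{u\in Q_c}a(u)(x_c(u)-p)$, with fixed coefficients $|a(u)|\le1$.
Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\E_\mu e^{\zeta Y}\le e^{\zeta^2pM}$ for $|\zeta|\le1$.
For $\zeta=\sqrt{q/(pM)}$, this gives $\E_\mu e^{\zeta|Y|}\le2e^q$.
Since $t^q\le(q/e)^qe^t$ for $t\ge0$, we have $\E_\mu|\zeta Y|^q\le2q^q$. Therefore
\begin{equation}\label{eq:oneblock}
\|Y/(pM)\|_q\le\kappa,\qquad\text{and in particular}\qquad\|w_c\|_q\le1+\kappa.
\end{equation}

\textit{Many blocks.}
For $I\subseteq[m]$, write $r_I=\prod_{c\in I}r_c$.
Let $\sigma$ be any function of $(s_c)_{c\in I}$ with values in $[-1,1]$. We claim that
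\begin{equation}\label{eq:manyblocks}
\Psi(x)=\E_s\bigl[\sigma(s)(r_I(x)-1)\bigr]\qquad\text{satisfies}\qquad\|\Psi\|_q\le\eta.
\end{equation}
Expand $r_I-1=\sum_{c\in I}(r_c-1)\prod_{c'\in I,\,c'<c}r_{c'}$.
The term for $c$ contributes $\frac1{pM}\sum_{u\in Q_c}a(u)(x_c(u)-p)$ to $\Psi$.
Here $a(u)$ depends only on the entries of $x$ before $c$, and $|a(u)|\le\prod_{c'\in I,\,c'<c}w_{c'}$.
The entries are independent under $\mu$, so (\ref{eq:oneblock}) bounds the norm of this term by $\kappa(1+\kappa)^m\le2\kappa$.
Summing over $c$ proves (\ref{eq:manyblocks}).

Taking $\sigma=1$ shows that $w-1$ and each $w_c-1$ have norm at most $\eta$.
The density of $\mu_A$ is at most $e^q$, so H\"older's inequality gives
\begin{equation}\label{eq:w}
\E_{\mu_A}|w-1|\le e\eta,\qquad\E_{\mu_A}|w_c-1|\le e\eta.
\end{equation}

\textit{The scan retains little information.}
Let $\nu_c(x)$ be the probability of landing in $A$ when entry $c$ of $x$ is redrawn from $\mu$.
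On its support, the scan $(x,y)$ of $\mu_A$ has density $e^B\prod_c1/\nu_c(x^{(c-1)})$ with respect to $\mu\otimes\mu$.
Averaging first over entry $c$ shows that $\E_{\mu_A}[1/\nu_c]\le e^B$.
By Jensen's inequality, the KL divergence of the scan from $\mu\otimes\mu$ is at most $(m+1)B$.

\textit{Bounding a summand of $\theta$.}
Fix $c\in\{0,\dots,m\}$, and let $I=[m]\setminus\{c\}$.
For each value of $(y,x_c)$, let $\sigma(s)$ be the sign of $\E[r_I(x)-1\mid y,x_c]$ under the scan, or $0$ if that value cannot occur.
Let $\Psi_{y,x_c}$ be the corresponding function in (\ref{eq:manyblocks}).
The $c$th summand of $\theta$, averaged over $s$, equals
\[
\E_s\,\E\Bigl[r_c(x_c)\,\bigl|\E[r_I(x)-1\mid y,x_c]\bigr|\Bigr]=\E\bigl[w_c(x_c)\,\Psi_{y,x_c}(x)\bigr].
\]
Let $\mathcal H$ be the event $|\Psi_{y,x_c}(x)|>e\eta$.
Under $\mu\otimes\mu$, the entries of $x$ in $I$ are independent of $(y,x_c)$.
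So $\mathcal H$ has probability at most $e^{-q}$ under that measure, by (\ref{eq:manyblocks}) and Markov's inequality.
By Lemma~\ref{lem:info}(4), its probability under the scan is at most $((m+1)B+1)/q$.

We always have $w_c|\Psi_{y,x_c}|\le w+w_c\le2+|w-1|+|w_c-1|$.
Splitting according to $\mathcal H$ and using (\ref{eq:w}), we bound the averaged summand by
\[
e\eta(1+e\eta)+\frac{2((m+1)B+1)}q+2e\eta=O(z^{-6}+Bz^{-9}).
\]
There are $m+1=O(z^3)$ summands, which proves the lemma.
\end{proof}

\subsection{Adding the levels one at a time}

Fix a cheap protocol.
Let $\Pi_t$ be the board at the start of phase $t$, so that $\Pi_1$ is empty, and let $\Pi_{S+1}$ be the final board.
For a possible value $\pi$ of $\Pi_t$, let $A_v(\pi)\subseteq\Omega^m$ be the set of rows consistent with the bits that row player $v$ wrote in $\pi$.
Let $F(\pi)$ be the event that each column is consistent with the bits that its player wrote. Then
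\begin{equation}\label{eq:rectangle}
\{\Pi_t=\pi\}=F(\pi)\cap\bigcap_v\{X_v\in A_v(\pi)\}.
\end{equation}

Put $\tau_0=1$.
For $j\ge1$, let $\tau_j$ be the first phase $t\ge\tau_{j-1}$ with $J_j\in W_t$, or $S+1$ if there is none. Define
\[
V_j=(h,J,\tau_j,\Pi_{\tau_j}).
\]
Note that $V_j$ determines $V_i$ for all $i\le j$.
Let $\delta_j$ be the total variation distance between the laws of $V_j$ under $P_j$ and under $P_{j-1}$, and put $\delta_0=0$.
The next lemma says that level $j$ has almost no effect on the board before phase $\tau_j$.

\begin{lemma}[One level]\label{lem:hybrid}
For $1\le j\le L$, we have $\delta_j\le\delta_{j-1}+O(z^{-3})$.
\end{lemma}

\begin{proof}
Let $\omega=(h,J_1,\dots,J_{j-1})$ and $r_c(x_c)=x_c(h_c^{\le j})/p$.
Under $P_{j-1}$, the indices $J_j,\dots,J_L$ are independent of $(\omega,X)$.
Given $\omega$, the rows are independent, with laws $\mu_v$, where $\mu_v=\mu$ unless $v\in\{J_1,\dots,J_{j-1}\}$.

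\textit{The likelihood ratio.}
No slot of length $j$ is planted under $P_{j-1}$, so $P_j$ has density $r(X_{J_j})$ with respect to $P_{j-1}$.
Whether $\tau_j=t$ is determined by $J$ and $\Pi_t$.
Hence the likelihood ratio of a value $(h,J,t,\pi)$ of $V_j$ with $J_j=v$ is
\[
\E_{P_{j-1}}[r(X_v)\mid\omega,\Pi_t=\pi].
\]
By (\ref{eq:rectangle}), this is an expectation over independent rows with laws $\lambda_v=\mu_v(\,\cdot\mid A_v(\pi))$, conditioned on $F(\pi)$.
Let $e^{-C(\omega,\pi)}$ be the probability of $F(\pi)$ under these laws, and let $\xi_v(\omega,\pi)$ be given by Lemma~\ref{lem:columns}.
The distance $\delta_j$ is the $P_{j-1}$-expectation of $(1-\text{likelihood ratio})_+$.
Taking $\pi=\Pi_{\tau_j}$, we obtain
\begin{equation}\label{eq:twoterms}
\delta_j\le\E_{P_{j-1}}\,\xi_{J_j}(\omega,\Pi_{\tau_j})+\E_{P_{j-1}}\min\{1,\theta(\lambda_{J_j},r)\}.
\end{equation}

\textit{The first term.}
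Fix $t$ and $\omega$. By (\ref{eq:rectangle}),
\[
\E_{P_{j-1}}\bigl[e^{C(\omega,\Pi_t)}\mid\omega\bigr]\le\sum_\pi\prod_v\mu_v(A_v(\pi)),
\]
where $\pi$ ranges over the possible values of $\Pi_t$.
Group these boards by the string of bits that the column players wrote, padded with zeros to length $\lfloor N/\beta^3\rfloor$.
No such board is a proper prefix of another.
Two boards in the same group first differ at a bit written by a row player, so their sets $\prod_vA_v(\pi)$ are disjoint.
Each group therefore contributes at most $1$ to the sum.
Jensen's inequality now gives $\E_{P_{j-1}}C(\omega,\Pi_t)\le N/\beta^3$.

For fixed $t$, the index $J_j$ is uniform and independent of $(\omega,\Pi_t)$.
We bound the value at $t=\tau_j$ by the sum over all $t\le S+1$.
By Lemma~\ref{lem:columns} and concavity of the square root, the first term of (\ref{eq:twoterms}) is at most
\[
(S+1)\cdot\frac{5m^2}p\cdot\beta^{-3/2}\le5z^{1+44-51}=O(z^{-3}).
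\]

\textit{The second term.}
Row $J_j$ writes nothing in phases $\tau_{j-1},\dots,\tau_j-1$. Hence
\[
A:=A_{J_j}(\Pi_{\tau_j})=A_{J_j}(\Pi_{\tau_{j-1}}).
\]
If $j=1$, then $A=\Omega^m$ and $\lambda_{J_1}=\mu$.
In the scan of $\mu$, all entries of $x$ and $y$ are independent, so $\theta(\mu,r)=0$ and we are done.

Let $j\ge2$.
Except with probability $L/N$, the index $J_j$ differs from all earlier ones, and then $\lambda_{J_j}=\mu_A$.
The quantity $\Phi=\min\{1,\theta(\mu_A,r)\}$ lies in $[0,1]$ and is a function of $V_{j-1}$.
So the second term of (\ref{eq:twoterms}) is at most
\[
L/N+\E_{P_{j-1}}\Phi\le L/N+\delta_{j-1}+\E_{P_{j-2}}\Phi.
\]

It remains to bound $\E_{P_{j-2}}\Phi$, and for the rest of the proof we work under $P_{j-2}$.
Symbols $j-1$ and $j$ of the strings $h_c$ are uniform and independent of $X$, $J$, and the prefixes $h_c^{\le j-2}$.
The set $A$ is a function of $(X,J)$.
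We may therefore apply Lemma~\ref{lem:rows}, taking $Q_c$ to be the $\beta^2$ extensions of $h_c^{\le j-2}$ by two symbols.
Let $U=[N]\setminus\{J_1,\dots,J_{j-2}\}$.
We have $A\supseteq A_{J_j}(\Pi_{S+1})$, and $J_j$ is uniform and independent of $(X,U)$. Thus
\[
\E\,\Phi\le\frac LN+O(z^{-3})+O(z^{-6})\cdot\frac1N\,\E\sum_{v\in U}\ln\frac1{\mu(A_v(\Pi_{S+1}))}.
\]
Given $(h,J_1,\dots,J_{j-2})$, a final board $\pi$ has probability at most $\prod_{v\in U}\mu(A_v(\pi))$, by (\ref{eq:rectangle}).
The expected sum is thus at most the conditional entropy of $\Pi_{S+1}$, which is at most $z^2N$.
As $L/N\le z^{-3}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
By Lemma~\ref{lem:hybrid}, $\sum_{j=1}^L\delta_j=O(L^2z^{-3})=O(1/z)$.

Let $\mathcal E_j$ be the event that $\tau_{j-1}\le S$ and $J_j\in W_{\tau_{j-1}}$.
Under $P_{j-1}$, the index $J_j$ is independent of $(X,J_1,\dots,J_{j-1})$, so $P_{j-1}(\mathcal E_j)\le1/4$.
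The event $\mathcal E_j$ is determined by $V_i$ for every $i\ge j$. Hence
\[
P_L(\mathcal E_j)\le\frac14+\sum_{i=j}^L\delta_i\le\frac14+O(1/z).
\]
If $\tau_L\le S$, then the sequence $\tau_0,\dots,\tau_L$ increases fewer than $S\le L/4$ times, and so at least $3L/4$ of the events $\mathcal E_j$ occur.
By Markov's inequality, $P_L(\tau_L\le S)\le1/3+O(1/z)$.

Finally, consider the event that $\tau_L=S+1$ and the output contains $J_L$.
This event is determined by $V_L$.
Under $P_{L-1}$ the output is independent of $J_L$, so the event has probability at most $1/20$.
Under $P_L$ it therefore has probability at most $1/20+\delta_L$.
Adding the two bounds proves the theorem.
\end{proof}

\section{A matching algorithm}\label{sec:upper}

The \emph{residual degree} of $v$ is the number of undominated nodes in $N^+(v)$.
Algorithm~\ref{alg:upper} uses the stages and iterations of~\cite{GMRV}, together with two ideas from~\cite{JPP}: a node wakes only for its first successful coin in a stage, and it estimates its residual degree from a sample.

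One change is worth noting.
The approximate-eligibility lemmas of~\cite{JPP} assume that, within a stage, the number of eligible neighbors of an undominated node never increases.
Comparing fresh samples with a fixed threshold does not guarantee this.
We raise the threshold slightly in each iteration and give a direct proof.

\begin{algorithm}[ht]
\caption{\textsc{RisingThreshold-MDS}}\label{alg:upper}
\begin{algorithmic}[1]
\Require $\Lambda=\lceil\log_\alpha n\rceil$, $d_i=n/\alpha^i$, and $p_k=\min\{1,\alpha^k/n\}$.
\State $D\gets\emptyset$.
\State Each node is a \emph{sampler} for each $(i,k)\in[\Lambda]^2$ independently with probability $\alpha^{-3}$.
\State Each node keeps only its first $10\Lambda$ sampler roles.\label{line:cap}
\For{$i=1,2,\dots$ while $d_i\ge\alpha^7$}\Comment{stages}
  \State All nodes wake, and the members of $D$ broadcast.
  \State Each $v\notin D$ tosses coins with biases $p_1,\dots,p_\Lambda$. Let $K_v$ index its first success.
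  \For{$k=1,\dots,\Lambda$}\Comment{iterations}
    \State The samplers for $(i,k)$ and the nodes $v$ with $K_v=k$ are awake.
    \State The nodes that joined $D$ earlier in stage $i$ are also awake.
    \State \textbf{Round 1}: the awake members of $D$ broadcast.
    \State \textbf{Round 2}: the undominated samplers broadcast.
    \State Each $v$ with $K_v=k$ counts the undominated samplers in $N^+(v)$.
    \State It joins $D$ if the count is at least $\alpha^{-3}\bigl(1+(k-\frac12)/\alpha\bigr)d_i$.\label{line:test}
  \EndFor
\EndFor
\State All nodes wake, the members of $D$ broadcast, and every undominated node joins $D$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Rounds and awake rounds.}
There are at most $\Lambda\le\alpha$ stages, each with $2\Lambda+1$ rounds.
Every node is awake for $O(1)$ rounds per stage, for $O(\Lambda)$ further rounds as a sampler, and for $O(\Lambda)$ further rounds in the one stage in which it joins $D$.
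After Round~1 of its iteration, a sampler knows whether it is dominated.
The last line ensures that $D$ is a dominating set.

\textit{Estimates.}
A given node draws more than $10\Lambda$ roles with probability at most $(\Lambda^2/\alpha^3)^{10\Lambda}\le n^{-10}$.
We may therefore analyze the algorithm without line~\ref{line:cap}.
Then the samplers for $(i,k)$ and the $k$th coins of stage $i$ are independent of the set $D$ at the start of that iteration.

Let $d_{i,k}=(1+k/\alpha)d_i\in[d_i,2d_i]$.
The threshold in line~\ref{line:test} differs from both $\alpha^{-3}d_{i,k-1}$ and $\alpha^{-3}d_{i,k}$ by a relative amount of at least $1/(4\alpha)$, and both quantities are at least $\alpha^4$.
By Chernoff bounds, the following holds for a given node and iteration, except with probability $e^{-\Omega(\alpha^2)}\le n^{-10}$.
The test succeeds if the residual degree is at least $d_{i,k}$, and it fails if the residual degree is below $d_{i,k-1}$.
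Call a test with this property \emph{correct}.
If all tests are correct, then all residual degrees are below $2d_i$ after stage $i$, since $p_\Lambda=1$.

\textit{Overlap.}
Fix a node $u$, a stage $i$, and $k\ge2$.
Suppose that, at the start of iteration $k-1$, more than $10\ln n/p_{k-1}$ nodes of $N^+(u)$ have residual degree at least $d_{i,k-1}$.
Except with probability $n^{-10}$, coin $k-1$ succeeds for one of them, say $v$.
Then $K_v\le k-1$, and the residual degree of $v$ in iteration $K_v$ is at least $d_{i,k-1}\ge d_{i,K_v}$.
If its test is correct, $v$ joins $D$ before iteration $k$.

Outside these failure events, if $u$ is undominated at the start of iteration $k$, then at most $10\ln n/p_{k-1}$ nodes of $N^+(u)$ have residual degree at least $d_{i,k-1}$.
This also holds for $k=1$, because $p_0=1/n$.
Only such nodes can pass a correct test, and each needs coin $k$ to succeed.
Since $p_k\le\alpha p_{k-1}$, a Chernoff bound shows that $O(\alpha\log n)=O(\alpha^2)$ of them join, except with probability $n^{-10}$.

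\textit{Approximation.}
By a union bound, with probability at least $1-1/n$ none of the $O(n\Lambda^2)$ failure events occurs.
At most $2d_{i-1}\cdot\opt=2\alpha d_i\cdot\opt$ nodes are then undominated at the start of stage $i$.
Each node that joins in this stage has residual degree at least $d_i$, and each newly dominated node is counted by $O(\alpha^2)$ joining nodes.
So a stage adds $O(\alpha^3)\cdot\opt$ nodes, and all stages add $O(\alpha^4)\cdot\opt$.
When the outer loop ends, all residual degrees are below $2\alpha^8$.
The last line therefore adds at most $2\alpha^8\cdot\opt$ nodes.
\end{proof}

\section{Conclusions}

For algorithms with polylogarithmic broadcasts and at most quasi-polynomially many rounds, the awake complexity of $\rho$-approximating MDS is $\Theta(\log n/\log\rho)$ when $\log^9n\le\rho\le n$.
One-bit messages and $O(\log^2n)$ rounds attain this bound, so in this range neither the extra rounds nor global broadcast saves more than a constant factor.

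The main remaining question concerns unicast \congest{} with polynomially many rounds.
There an element can use many sets as relays, and our bound on the column players' communication fails.
A proof for that model will probably have to use the topology of the network, because superconstant round lower bounds in the unicast congested clique would imply new circuit lower bounds~\cite{DKO}.

Two narrower questions concern broadcast.
For ratio $O(\log\Delta)$, a factor of $\log\log n$ separates our lower bound from the upper bound in~\cite{JPP}.
Also, our bound depends on $\log\log T$ because wake times are written on the board, and we do not know whether this dependence can be removed.

\begin{thebibliography}{99}\small

\bibitem{AGM} K.~J. Ahn, S.~Guha, and A.~McGregor. Analyzing graph structure via linear measurements. SODA 2012.

\bibitem{AK} S.~Assadi and S.~Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. SODA 2018.

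\bibitem{AKO} S.~Assadi, G.~Kol, and R.~Oshman. Lower bounds for distributed sketching of maximal matchings and maximal independent sets. PODC 2020.

\bibitem{AKZ} S.~Assadi, G.~Kol, and Z.~Zhang. Rounds vs communication tradeoffs for maximal independent sets. FOCS 2022. arXiv:2209.09049.

\bibitem{AMP} J.~Augustine, W.~K. Moses~Jr., and G.~Pandurangan. Awake complexity of distributed minimum spanning tree. SIROCCO 2024.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.} 68(4), 2004.

\bibitem{BO} M.~Braverman and R.~Oshman. A rounds vs.\ communication tradeoff for multi-party set disjointness. FOCS 2017.

\bibitem{CCM} A.~Chakrabarti, G.~Cormode, and A.~McGregor. Robust lower bounds for communication and stream computation. STOC 2008.

\bibitem{CW} A.~Chakrabarti and A.~Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. SODA 2016.

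\bibitem{CGP} S.~Chatterjee, R.~Gmyr, and G.~Pandurangan. Sleeping is efficient: MIS in $O(1)$-rounds node-averaged awake complexity. PODC 2020.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem{DKO} A.~Drucker, F.~Kuhn, and R.~Oshman. On the power of the congested clique model. PODC 2014.

\bibitem{DMP} F.~Dufoulon, W.~K. Moses~Jr., and G.~Pandurangan. Distributed MIS in $O(\log\log n)$ awake complexity. PODC 2023.

\bibitem{DPR} F.~Dufoulon, G.~Pandurangan, and P.~Robinson. Tight energy lower bounds for distributed graph algorithms. DISC 2026. arXiv:2608.18992.

\bibitem{GP} M.~Ghaffari and J.~Portmann. Average awake complexity of MIS and matching. SPAA 2022.

\bibitem{GY} Ghaffari and Yeoh. SPAA 2026. Result quoted from \cite[Section~1.3]{JPP}.

\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. FOCS 2017.

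\bibitem{GMRV} C.~Grunau, S.~Mitrovi\'c, R.~Rubinfeld, and A.~Vakilian. Improved local computation algorithm for set cover via sparsification. SODA 2020.

\bibitem{JPP} H.~Ji, S.~Pai, and S.~V. Pemmaraju. Approximating minimum dominating set with few awake rounds. arXiv:2608.19096, 2026.

\bibitem{KMW06} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. The price of being near-sighted. SODA 2006.

\bibitem{KMW16} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: lower and upper bounds. \emph{J. ACM} 63(2), 2016.

\end{thebibliography}

\appendix
\section{Information inequalities}

We use the following standard facts about KL divergence, measured with natural logarithms~\cite{CT}.

\begin{lemma}\label{lem:info}
Let $P$ and $Q$ be distributions on a finite set, with the support of $P$ contained in that of $Q$.
\begin{enumerate}
\item For random variables $X$ and $R$, $\KL(P_{X,R}\|Q_{X,R})=\KL(P_R\|Q_R)+\E_{R\sim P}\KL(P_{X|R}\|Q_{X|R})$.
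\item If $Q=Q_1\otimes\dots\otimes Q_N$, and $P$ has marginals $P_1,\dots,P_N$, then $\sum_v\KL(P_v\|Q_v)\le\KL(P\|Q)$.
\item The total variation distance between $P$ and $Q$ is at most $\sqrt{\KL(P\|Q)/2}$.
\item If an event $\mathcal H$ has $Q(\mathcal H)\le e^{-q}$ with $q>0$, then $P(\mathcal H)\le(\KL(P\|Q)+1)/q$.
\end{enumerate}
\end{lemma}

Part (4) follows from data processing applied to the indicator of $\mathcal H$, which gives $\KL(P\|Q)\ge q\,P(\mathcal H)-\ln2$.

\end{document}
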